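\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}

\title{Optimal Convexification of Neural Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiao (2018) gave a sufficient condition for a tree-structured neural graph to be convex in each variable: every function node must satisfy a curvature inequality. We remove both the tree structure and the inequality. With a \emph{carrier mechanism}, every smooth neural graph on a bounded domain embeds exactly in one whose square loss or cross entropy is convex in each variable, for every dataset. We also determine how many variables this takes. A tanh or sigmoid perceptron with $N$ hidden neurons, hidden widths at least two and $C$ outputs needs at least $N/C+1$ variables, however large they are and however the graph is redesigned from elementary functions. The mechanism attains this bound when $C=1$, and for the square loss whenever $C$ divides the widths.
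\end{abstract}

\section{Introduction}
A neural graph is a computation made of operators, element-wise functions and algorithms. Its parameters are grouped into variables, such as weight matrices. It has a circle when one variable reaches a node along several paths, as in a recurrent network.

The main theorem of \cite{xiao} asserts that the objective is convex in each variable if there is no circle and each function node satisfies a ``convexification inequality''. For other graphs, that paper proposes a scale mechanism, which replaces $\sigma(t)$ by $\sigma(\delta t)$. This leaves three questions. Which graphs are convex in each variable? Can every graph be modified to be so without losing any function it computes? How few variables suffice? The last question measures the strength of the conclusion, since one variable would mean full convexity.

We study these questions for convexity that holds on every dataset. The key constraint is that, on each sample, a variable can act on $C$ outputs only through $C$ linear forms. Scaling does not remove this constraint. When the variables respect it, however, large skip connections are enough. We prove that \textbf{\textit{every smooth neural graph can be convexified exactly, and for a tanh or sigmoid perceptron with one output, the least number of variables is the number of hidden neurons plus one.}} Theorem~\ref{main} is the precise statement.

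\textbf{Contributions.} \textbf{(1.)} For one output, we replace the convexification inequality by a necessary and sufficient condition, which allows circles and algorithms. \textbf{(2.)} We convexify every smooth graph exactly, with no penalty term and no per-sample variable. \textbf{(3.)} We prove a matching lower bound on the number of variables. It assumes no relation between the old and new parameters.

\section{Related Work}
Networks with piecewise affine activations are convex in each layer on pieces of the parameter space \cite{rister}. For deep ReLU networks, \cite{fatemi} gives a global decomposition, but as a difference of convex functions in each layer. Hessian decompositions on general acyclic graphs appear in \cite{bolshim}. Lifted methods \cite{zhang,gu} do obtain convexity in each variable. They introduce variables for every sample and relax the forward pass by penalties. The exact convex programs of \cite{pilanci} also depend on the dataset. Our modified graph is a fixed predictor with the original loss.

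On the negative side, \cite{liu} shows that over-parameterized objectives typically fail to be jointly convex near their minima. That result concerns a given parametrization. We know of no earlier lower bound on the number of convex variables over all redesigns of a network.

Several ingredients have precedents. Skip connections to the output are used for landscape results in \cite{shamir,nguyen}, and a large output scale makes a model nearly linear in \cite{chizat}. Theorem~\ref{criterion} is related to the classical fact that non-parallel flat level sets obstruct convexification; see \cite{reny}. The lower bound uses Ax's theorem and the differential forms from its proof \cite{ax}, together with a desingularization argument of Wilkie \cite{wilkie}. The composition of flows in Lemma~\ref{level} is inspired by the Segre sets of \cite{ber}.

\section{Notation, Loss and Convexity}
A graph computes $f(\theta,x)\in\R^C$. The parameters $\theta\in\Theta\subset\R^n$ and inputs $x\in X\subset\R^d$ range over non-empty bounded open sets. Labels are $y\in\{0,1\}^C$. A graph is \emph{smooth} if it is built from polynomial operators (sums, products, convolutions, matrix products) and twice continuously differentiable functions $\R\to\R$.

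Up to a constant, the square loss and the cross entropy on logits are
\[
\ell(s,y)=\sum_{c=1}^C\big(A(s_c)-y_cs_c\big),\qquad A(t)=\tfrac12t^2\quad\text{or}\quad A(t)=\log(1+e^t).
\]
Let $I=\{t:0<A'(t)<1\}$. Thus $I=(0,1)$ for the square loss and $I=\R$ for the cross entropy. For the absolute loss $\sum_c|s_c-y_c|$, let $I=(0,1)$.

A \textbf{\textit{convexification of $f$ with $k$ variables}} is a map $F(w_1,\dots,w_k,x)\in\R^C$, with each $w_i$ in an open convex subset of some $\R^{p_i}$, such that:
\begin{enumerate}
\item[(a)] for every $\theta\in\Theta$ there is $w$ with $F(w,\cdot)=f(\theta,\cdot)$ on $X$;
\item[(b)] for every $x\in X$ and every label $y$, the function $\ell(F(w,x),y)$ is convex in each $w_i$ when the others are fixed.
\end{enumerate}
Condition (b) is equivalent to convexity in each variable on every dataset. We write $p=\sum_ip_i$.

A \emph{program} is a finite sequence of operations $+,-,\times,\div,\exp,\log,\sin,\cos$ with real constants. We call $F$ \textbf{\textit{elementary}} if there are finitely many programs defined on all of $\R^p\times\R^d$, its \emph{branches}, such that $F$ agrees at each point with one of them. The selection rule is arbitrary. This covers graphs built from operators, sigmoid, tanh, softmax, ReLU and max-pooling, and algorithms that select among finitely many such graphs.

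We use the following known facts.
\begin{enumerate}
\item[(F1)] A finite separately convex function on an open set is continuous \cite{dacorogna}. A continuous function whose second differences with step $h$ are locally uniformly $O(|h|^2)$ has a locally Lipschitz gradient \cite{cannarsa}.
\item[(F2)] If $u_1,\dots,u_a$ are holomorphic on a connected complex manifold and $\Q$-linearly independent modulo constants, then $\operatorname{trdeg}_\CC\CC(u,e^u)\ge a+\operatorname{rank}(du)$ \cite{ax}.
\item[(F3)] A \emph{Nash germ} is a holomorphic germ that is algebraic over the polynomials. Nash germs are closed under composition and implicit functions. Every local irreducible component of a complex algebraic set is the zero set of finitely many Nash germs \cite{tworzewski}.
\item[(F4)] The local fibre dimension of a holomorphic map on an analytic set is upper semicontinuous. Under a holomorphic map between manifolds, the preimage of an analytic set of pure codimension $r$ has codimension at most $r$ at each of its points \cite{loj}.
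\end{enumerate}

\section{Proof of the Convexity Criterion}
We first fix the input and all variables but one. Nothing is assumed about how the output is computed.

\begin{theorem}\label{criterion}
Let $U$ be open and convex, and let $F:U\to I^C$ be any map. Consider the square loss or the cross entropy.
\begin{enumerate}
\item[(1.)] If $\ell(F,y)$ is convex for every label, then $DF$ exists and is locally Lipschitz, and $\ker DF(w)$ does not depend on $w$. Hence $F$ is a function of at most $C$ linear forms.
\item[(2.)] For $C=1$, the loss is convex for both labels if and only if $F$ is constant or $F(w)=g(a\cdot w)$, where $g'$ is positive and locally Lipschitz and, almost everywhere,
\[
-\frac{A''(g)}{A'(g)}\le\frac{g''}{(g')^2}\le\frac{A''(g)}{1-A'(g)}.
\]
\end{enumerate}
The absolute loss is convex for every label if and only if $F$ is affine.
\end{theorem}

\begin{proof}
\textbf{(1.)} The loss is affine in $y$, so it is convex in $w$ for all $y\in[0,1]^C$. Each $F_c$ is a difference of two such losses, hence locally Lipschitz.

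On a closed ball in $U$, choose $\epsilon>0$ such that all $A'(F_c)$ lie in $[\epsilon,1-\epsilon]$. For $w$ and $w\pm h$ in the ball, apply midpoint convexity with the two fixed labels $y=A'(F(w))\pm\epsilon e_c$. Since $0\le A''\le1$, we get
\[
\epsilon\,|F_c(w+h)+F_c(w-h)-2F_c(w)|\le\tfrac12|F(w+h)-F(w)|^2+\tfrac12|F(w-h)-F(w)|^2.
\]
By (F1), $DF$ is locally Lipschitz. Letting $h\to0$ gives $\epsilon|D^2F_c(\nu,\nu)|\le|DF\,\nu|^2$ almost everywhere. Polarization and rescaling then give
\[
\epsilon\,|D^2F_c(\nu,\nu')|\le|DF\,\nu|\,|DF\,\nu'|.
\]
For fixed $\nu$, the map $q=DF\,\nu$ therefore satisfies $\|Dq\|\le K|q|$ almost everywhere in the ball, for some $K$. Thus $\log(|q|+\eta)$ is $K$-Lipschitz for every $\eta>0$, and $q$ vanishes everywhere or nowhere in the ball. Since $U$ is connected, the kernel is constant. Its codimension is at most $C$, and $F$ is constant along it because $U$ is convex.

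\textbf{(2.)} By (1.), convexity forces a non-constant $F$ to have the form $g(a\cdot w)$ with $g'$ positive and locally Lipschitz. For such $F$, convexity is equivalent to $A''(g)(g')^2+(A'(g)-y)g''\ge0$ almost everywhere. Take $y=0$ and $y=1$.

Finally, on $I^C$ the absolute loss is $\sum_c\pm F_c$ plus a constant, and every choice of signs occurs. All these sums are convex exactly when all are affine.
\end{proof}

\section{Carrier Mechanism for Convexification}
\subsection{Functions}
A graph is in \emph{unit form} if it has units $v=1,\dots,K$, with levels $l(v)\in\{1,\dots,L\}$, such that
\[
z_v=W_v\,\phi_v\big(x,(z_j)_{l(j)<l(v)}\big)\in\R^{r_v},\qquad f=\phi_0(x,z,W_0).
\]
Here all $\phi_v$ and $\phi_0$ are twice continuously differentiable, $\phi_0$ is affine in $W_0$, and each of $W_0,\dots,W_K$ ranges over a bounded open ball. We show below that every smooth graph can be put in this form.

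For the square loss, assume $r_v\le C$ and let $E_v:\R^{r_v}\to\R^C$ pad with zeros. For the cross entropy, assume $r_v=1$ and let $E_v=(1,\dots,1)^T$. Introduce a copy $W_v'$ of each $W_v$, $v\ge1$, ranging over the same ball. Put
\[
G=f+\sum_{v=1}^KM_{l(v)}E_v(W_v-W_v')\phi_v,\qquad M_l=\Lambda^{2^L-2^{l-1}}\quad(1\le l\le L+1).
\]
We call the added terms \emph{carriers}. For $\Lambda\ge1$,
\begin{equation}\label{gains}
M_{L+1}=1,\qquad M_l\ge\Lambda M_{l+1},\qquad M_l^2=\Lambda M_1M_{l+1}.
\end{equation}
For the square loss, let $F=G$. For the cross entropy, let $F_c=\psi(G_c)$, where
\[
\psi(s)=s+\tfrac18\operatorname{sign}(s)\max(|s|-B,0)^2.
\]

\begin{theorem}\label{carrier}
For a suitable $B$ and all sufficiently large $\Lambda$, the map $F$ is a convexification of $f$ with the $K+1$ variables $W_1,\dots,W_K$ and $(W_0,W_1',\dots,W_K')$.
\end{theorem}

\begin{proof}
Fix $x$ and all variables except one $W_v$, of level $l$. Then $t=z_v$ is linear in $W_v$, and
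\[
G=M_lE_vt+g(t)+\text{const},
\]
where $g$ is the sum of $f$ and the carriers of levels above $l$. All domains are bounded. So there is $B\ge1$, independent of $\Lambda\ge1$, of $v$ and of the fixed quantities, with
\[
|f|\le B,\qquad |G|+\sqrt C\le BM_1,\qquad\|Dg\|,\ \|D^2g\|\le BM_{l+1}.
\]
Setting all $W_v'=W_v$ gives $F=f$, which proves (a). From now on let $\Lambda\ge2B$, so that $\|Dg\|\le M_l/2$.

\textbf{(1.) Square loss.} The second derivative in a unit direction $\nu$ of $t$ is
\[
|DG\,\nu|^2+\langle G-y,D^2g(\nu,\nu)\rangle\ge\tfrac14M_l^2-B^2M_1M_{l+1}.
\]
By (\ref{gains}), this is non-negative when $\Lambda\ge4B^2$.

\textbf{(2.) Cross entropy.} Put $\lambda(s)=\log(1+e^{\psi(s)})$. Since $\psi$ is odd, the loss is a sum of terms $\lambda(\pm G_c)$. The derivative $\lambda'$ is continuous and positive, and for $s\ne\pm B$,
\[
\frac{\lambda''}{\lambda'}=\frac{\psi'}{1+e^\psi}+\frac{\psi''}{\psi'}.
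\]
This is at least $1/4$ for $s<-B$, at least $1/(1+e^B)$ for $|s|<B$, and at least $1/(4+s-B)$ for $s>B$. Hence $\lambda''\ge\lambda'/(\kappa(1+|s|))$ with $\kappa=4+e^B$.

Since $dG_c/dt\ge M_l/2$, for all but at most two values of $t$ we have
\[
\frac{d^2}{dt^2}\lambda(\pm G_c)\ge\lambda'(\pm G_c)\Big(\frac{M_l^2}{4\kappa BM_1}-BM_{l+1}\Big).
\]
This is non-negative when $\Lambda\ge4\kappa B^2$. The first derivative is continuous, so each term is convex.

\textbf{(3.) The last variable.} The map $G$ is affine in $(W_0,W_1',\dots,W_K')$, and both losses are convex functions of $G$.
\end{proof}

\subsection{Circles}\label{forms}
Consider any smooth graph, with or without circles. Let it have $n$ scalar parameters and $N$ scalar function nodes. We use three unit forms.

\textbf{(1.)} Make each scalar parameter a unit of level one, with $\phi_v=1$, and put the whole computation into $\phi_0$. This gives $K=n$, and shared weights stay shared.

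\textbf{(2.)} The input of each function node is a polynomial in $\theta$, $x$ and earlier function values. Let $\phi_v$ list its monomials in $x$ and those values, and let the row $W_v$ list their coefficients. Treat the output in the same way. The coefficients are polynomials in $\theta$, and we let them range freely over balls containing their values. This gives $K=N$.

\textbf{(3.)} In a perceptron with hidden widths $m_1,\dots,m_L$, group the neurons of each layer into units of size at most $C$. This gives $K=\sum_l\lceil m_l/C\rceil$. The carriers are then ordinary skip connections to the output, together with a shift of its bias.

\subsection{Why Is Scale Not Enough?}
A carrier increases the slope in its own variable without adding curvature in that variable. Scaling cannot play this role.

Let the output be $a\,\sigma(\delta z)+b$, where $\sigma$ is tanh or sigmoid, $z\in\R^m$ with $m>C$, and the matrix $a$ has no zero column. The kernel of the derivative in $z$ is $\operatorname{diag}(\sigma'(\delta z))^{-1}\ker a$. If this were constant on an open set, then $\ker a\ne0$ would be invariant under all diagonal matrices, and $a$ would have a zero column.

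By Theorem~\ref{criterion}, no $\delta>0$ makes the loss convex in that layer for all labels. This is so even on a small ball, as long as the output there lies in $I^C$.

\section{Proof of Optimality}
Let $f$ now be a fully connected perceptron with $L\ge1$ hidden layers of widths $m_l\ge2$, and let $N=\sum_lm_l$. Thus
\begin{equation}\label{mlp}
z_v=b_v+\sum_j\theta_{vj}h_j,\qquad h_v=\tanh z_v,
\end{equation}
where $j$ runs over the preceding layer. Layer $0$ is $h^0=x$, and the outputs are the $C$ values $z_v$ of layer $L+1$. The vector $\theta$ contains all weights and biases. A sigmoid perceptron reduces to this case by an invertible linear change of $\theta$.

Assume that $f$ takes some value in $I^C$. After shrinking $\Theta$ and $X$, all its values lie there. Let $F$ be an elementary convexification with $k$ variables, for the square loss or the cross entropy.

We will show that the level sets of $F$ contain algebraic pieces of codimension at most $kC$. We then show that their preimages in the parameter space of $f$ have codimension at least $N+C$.

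Say that an analytic map $H(w)$ has \emph{block rank at most $C$} if, for each $i$ and at each point, the vectors
\begin{equation}\label{rows}
\partial_{w_i}^\alpha\nabla_{w_i}H_c\qquad(\text{all multi-indices }\alpha,\ 1\le c\le C)
\end{equation}
span a space of dimension at most $C$. This is the vanishing of a family of minors, so it extends from an open subset to a connected domain.

\begin{lem}\label{section}
There are a branch $\bar F$, a ball $\Theta_0\subset\R^n$ and an analytic map $\iota:\Theta_0\to\R^p$ such that, for every $x\in\R^d$, the map $\bar F(\cdot,x)$ has block rank at most $C$ and $\bar F(\iota(\theta),x)=f(\theta,x)$.

Moreover, there are a holomorphic map $\xi(\theta)$ near $\Theta_0$, with $\theta$ and $\iota(\theta)$ among its components, and a polynomial system $R$ with the following property. Near $\xi(\Theta_0)$, the complex solutions of $R(\xi,e^\xi)=0$ are exactly the points $\xi(\theta)$.
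\end{lem}

\begin{proof}
\textbf{(1.) The branch.} Choose $w(\theta)$ as in (a), and fix $(\theta,x)$. Each $F_c(\cdot,x)$ is a difference of separately convex functions, so it is continuous by (F1). Thus $F(\cdot,x)$ takes values in $I^C$ near $w(\theta)$.

The closed sets on which it agrees with the various branches cover this neighbourhood. Their interiors therefore have dense union, and $w(\theta)$ is in the closure of one of these interiors. The corresponding branch equals $f(\theta,x)$ at $w(\theta)$. It has block rank at most $C$, by Theorem~\ref{criterion} applied in a small product of balls inside that interior.

For fixed $\theta$ and a fixed branch, these two properties are analytic equations in $x$. They hold either for all $x\in\R^d$ or only on a null set. So some branch satisfies them for all $x$. One branch $\bar F$ does so for every $\theta$ in a non-null set $\Theta'$.

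\textbf{(2.) The map $\iota$.} Let $\mathcal E$ be the family of functions of $(\theta,w)$ computed, on their open domains, by programs whose constants are rational or occur in $\bar F$. It is countable and closed under differentiation. Each finite tuple from $\mathcal E$ has a manifold of regular zeros. By Sard's theorem, some $\theta_1\in\Theta'$ is a regular value of the projection to $\R^n$ of every one of these manifolds.

Put $P=(\theta_1,w(\theta_1))$. Take a longest tuple from $\mathcal E$ that vanishes at $P$ with independent differentials. Let $\mathcal M$ be a small connected piece of its zero manifold around $P$.

Every $g\in\mathcal E$ that vanishes at $P$ vanishes on $\mathcal M$ near $P$. Indeed, Cramer's rule gives a frame of tangent vector fields with coefficients in $\mathcal E$. If $g|_{\mathcal M}$ vanished to finite order $s\ge1$, then applying $s-1$ suitable fields would give a member of $\mathcal E$ that vanishes at $P$ and has non-zero differential along $\mathcal M$. This contradicts maximality.

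Consequently $\bar F(w,x)=f(\theta,x)$ on $\mathcal M$ for rational $x$, and then for all $x$. The projection $\mathcal M\to\R^n$ is a submersion at $P$. So we can append equations fixing some coordinates of $w$ to obtain $p$ equations with invertible $w$-Jacobian. Their implicit function is $\iota$.

\textbf{(3.) The system $R$.} Let $\xi$ list $\theta$, $w$ and all intermediate values in these $p$ equations. Add $\sqrt{-1}\,t$ for each argument $t$ of a sine or cosine. Every program step is a polynomial equation in $(\xi,e^\xi)$ that locally determines its new value. For example, $s=\log t$ becomes $e^s=t$. These equations and the $p$ final equations form $R$.
\end{proof}

\begin{lem}\label{level}
Let $H$ be holomorphic on a connected open set $\Omega\subset\CC^p$, with $k$ variables and block rank at most $C$. Through every $w^0\in\Omega$ there is a germ $Z$ of pure dimension at least $p-kC$, defined by Nash equations, on which $H$ is constant.
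\end{lem}

\begin{proof}
\textbf{(1.) Flows.} Let $\mathcal K$ be the field generated over $\CC$ by the coordinates and all partial derivatives of $H$. The annihilator in $\mathcal K^{p_i}$ of the vectors (\ref{rows}) has dimension at least $p_i-C$. It is stable under differentiation in $w_i$, because their span is.

Its reduced echelon basis does not depend on $w_i$: a derivative of a basis vector lies in the annihilator and vanishes at every pivot, so it is zero. Collect these basis vectors over all $i$ as vector fields $\nu_1,\dots,\nu_e$ on $\Omega$. They are independent and $e\ge p-kC$. If $e=0$, take $Z=\{w^0\}$.

Each field $\nu$ moves only one variable $w_i$ and does not depend on it. Away from its poles, its flow is therefore $\Phi_t(w)=w+t\nu(w)$. This flow preserves $H$.

\textbf{(2.) Rationality.} Differentiate $H=H\circ\Phi_{-t}$ and evaluate at $\Phi_t(w)$. This expresses every derivative of $H$ at $\Phi_t(w)$ as a polynomial in $t$, the derivatives of $H$ at $w$, and the derivatives of $\nu$ at $\Phi_t(w)$. The latter do not depend on $w_i$, so they equal their values at $w$. Hence composition with $\Phi_t$ maps $\mathcal K$ into $\mathcal K(t)$. Denominators stay non-zero because $\Phi_0$ is the identity.

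By iteration, the components of
\[
\Gamma(t,w)=\Phi^1_{t_1}\circ\dots\circ\Phi^e_{t_e}(w)
\]
lie in $\mathcal K(t_1,\dots,t_e)$. So for every set $J$ of $e+1$ coordinates, there is a non-zero polynomial $P_J$ in those coordinates, with coefficients in $\mathcal K$, such that $P_J(\Gamma)=0$.

For $w$ in a dense open set, every $P_J$ specializes to a non-zero complex polynomial, and $\Gamma(\cdot,w)$ is an immersion at $0$. Through such a $w$ there is thus an $e$-dimensional manifold on which these polynomials vanish and $H$ is constant.

\textbf{(3.) Arbitrary points.} Let such points tend to $w^0$. The degrees of the $P_J$ are bounded. After normalizing their coefficient vectors and passing to a subsequence, they converge to non-zero polynomials. The common zero set $Z_0$ of the limits has dimension at most $e$, since any $e+1$ coordinates are dependent on it.

Apply (F4) to the projection that forgets $w$ on the analytic set
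\[
\{(w,(P_J)_J,c):\ P_J(w)=0\text{ for all }J,\ H(w)=c\}.
\]
It shows that $Z_0\cap\{H=H(w^0)\}$ has dimension at least $e$ at $w^0$. This set therefore contains an $e$-dimensional local irreducible component $Z$ of $Z_0$. By (F3), $Z$ has Nash equations.
\end{proof}

\begin{lem}\label{deform}
Let $u=(u_1,\dots,u_s)$ be holomorphic on a connected complex manifold $V$. Let $\beta\in\Q^s$ satisfy $q\cdot\beta=0$ for every $q\in\mathbb Z^s$ such that $q\cdot u$ is constant. For $P$ in a dense subset of $V$, there is a holomorphic curve $\tilde u(\tau)$ with $\tilde u(0)=u(P)$ and the following property. If a Nash germ $g$ satisfies $g(u,e^u)=0$ near $P$, then
\[
g\big(\tilde u(\tau),e^{\tilde u(\tau)+\tau\beta}\big)=0\quad\text{for small }\tau.
\]
\end{lem}

\begin{proof}
Let $\mathcal X$ be the Zariski closure of $(u,e^u)(V)$ in $\CC^s\times(\CC^*)^s$, with coordinates $(u,\eta)$. It is irreducible. Let $Q$ be the lattice of the vectors $q$ in the statement, and put $a=s-\operatorname{rank}Q$. For $q\in Q$, both $q\cdot u$ and $\eta^q$ are constant on $\mathcal X$.

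Let $r$ be the generic rank on $\mathcal X$ of the forms $d\eta_i/\eta_i-du_i$. The smooth points where the rank is $r$ form a non-empty Zariski open set. Take $P$ in its preimage, which is dense in $V$.

Near the image of $P$, let $\rho=\log\eta-u$, with the branch that vanishes there. It maps $\mathcal X$ with constant rank $r$ into the $a$-dimensional space $Q^\perp$. Its zero fibre is a manifold of dimension $\dim\mathcal X-r$ on which $\eta=e^u$, so $du$ has full rank on it. This fibre contains the image of a neighbourhood of $P$. Hence the $u_i$ span a $\Q$-space of dimension $a$ modulo constants on it, and (F2) gives
\[
\dim\mathcal X\ge a+\dim\mathcal X-r.
\]
Thus $r=a$, and $\rho$ is a submersion into $Q^\perp$. Lift the line $\tau\beta\in Q^\perp$ to a curve in $\mathcal X$, and let $\tilde u$ be its $u$-component.

It remains to show that $g$ vanishes on the germ of $\mathcal X$. By (F3), its restriction is algebraic over the function field of $\mathcal X$. If it were non-zero, it would satisfy $\sum_ja_jg^j=0$ with polynomials $a_j$ and $a_0|_{\mathcal X}\ne0$. But then $a_0(u,e^u)$ would vanish near $P$, hence on $V$. So $a_0$ would vanish on $\mathcal X$, a contradiction.
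\end{proof}

\begin{lem}\label{rank}
Suppose that $1$ and the entries of $\theta$ are $\Q$-linearly independent. Assign a constant covector $\omega_v\in\CC^n$ to each hidden or output neuron. Then the $N+C$ covectors $d_\theta z_v(\theta,x)-\omega_v$ are linearly independent for some $x\in\R^d$.
\end{lem}

\begin{proof}
\textbf{(1.) The entries of $x,h^1,\dots,h^L$ are algebraically independent functions of $x$.} Assume this up to layer $l-1$. Let $z$ list the $N_l$ pre-activations up to layer $l$. By (\ref{mlp}) and the assumption on $\theta$, the entries of $(x,z)$ are $\Q$-linearly independent modulo constants.

By (F2), the field $\CC(x,z,e^x,e^z)$ has transcendence degree at least $2d+N_l$. It is generated by the $2d+N_l$ entries of $x,e^x,e^z$, which are therefore independent. Each $h_v$ is a non-constant rational function of $e^{z_v}$, so the induction step follows. We may now treat $x$ and $h$ as indeterminates.

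\textbf{(2.) Row reduction.} Put $\alpha_v=db_v+\sum_jh_j\,d\theta_{vj}$. Then
\[
dz_v=\alpha_v+\sum_j\theta_{vj}(1-h_j^2)\,dz_j.
\]
A unitriangular row operation turns the covectors $dz_v-\omega_v$ into
\[
r_v=\alpha_v-\omega_v+\sum_j\theta_{vj}(1-h_j^2)\,\omega_j.
\]
In both displays the sum is absent in layer $1$. We prove by downward induction on $l=L+1,\dots,1$ that the rows of layers $\ge l$, restricted to the columns for the parameters of layers $\ge l$, are independent.

Put $\mathbb K=\CC(h^l,\dots,h^L)$, which is $\CC$ for $l=L+1$. Put $t=h^{l-1}=(t_1,\dots,t_m)$. Take a relation among these rows, with coefficients $\mu_v\in\mathbb K[t]$. Define
\begin{gather*}
S=\operatorname{span}_{\mathbb K}\{\mu_v:v\text{ in layer }l\},\qquad s_j=\sum_{v\text{ in layer }l}\mu_v\theta_{vj}\in S,\\
S'=S+\operatorname{span}_{\mathbb K}\{(1-t_j^2)s_j:1\le j\le m\}.
\end{gather*}
For $l=1$, take $S'=S$ instead.

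In the columns of later layers, the rows of layer $l$ together contribute elements of $S'$. The later rows have entries in $\mathbb K$ and are independent in those columns. Solving for their coefficients shows that every $\mu_v$ lies in $S'$. For $v$ in layer $l$, the column of $\theta_{vj}$ now gives $t_j\mu_v\in S'$. Thus
\begin{equation}\label{growth}
t_jS\subset S'\qquad(1\le j\le m).
\end{equation}
It suffices to show that $S=0$, for then $S'=0$.

\textbf{(3.) Degrees.} Suppose $S\ne0$, and take a non-zero $g\in S$ of largest degree $e$. For $l=1$, (\ref{growth}) is already impossible. Otherwise $m\ge2$.

The elements $t_1g,\dots,t_mg$ are independent modulo $S$, while $\dim S'/S\le m$. So they form a basis of $S'/S$, and every element of $S'\setminus S$ has degree exactly $e+1$. The $m$ generators $(1-t_j^2)s_j$ must also form a basis. Hence $s_1\ne0$ and $\deg s_1=e-1$.

The elements $t_1s_1,t_2s_1\in S'$ have degree $e$, so they lie in $S$. By (\ref{growth}), $S'$ then contains
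\[
t_1t_1s_1,\ \dots,\ t_mt_1s_1,\ t_2^2s_1.
\]
Every non-trivial combination of these $m+1$ elements has degree $e+1$. They are therefore independent modulo $S$, a contradiction.
\end{proof}

\begin{theorem}\label{main}
\textbf{(1.)} For the square loss and the cross entropy, every smooth neural graph with $n$ parameters and $N$ scalar function nodes has a convexification with at most $\min(n,N)+1$ variables. Circles are allowed.

\textbf{(2.)} Let $f$ be a tanh or sigmoid perceptron with hidden widths $m_1,\dots,m_L\ge2$, with $N=\sum_lm_l$ hidden neurons and $C$ affine outputs. Suppose that $f$ takes some value in $I^C$. The least number $k^*$ of variables in an elementary convexification satisfies
\begin{align*}
\lceil N/C\rceil+1&\le k^*\le\textstyle\sum_l\lceil m_l/C\rceil+1&&\text{for the square loss},\\
\lceil N/C\rceil+1&\le k^*\le N+1&&\text{for the cross entropy}.
\end{align*}
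In particular, $k^*=N+1$ for both losses when $C=1$. For the square loss, $k^*=N/C+1$ when $C$ divides every width.

\textbf{(3.)} For the absolute loss, such a perceptron has no elementary convexification.
\end{theorem}

\begin{proof}
Part (1.) and the upper bounds in (2.) follow from Theorem~\ref{carrier} and Section~\ref{forms}. For perceptrons, those constructions are elementary.

\textbf{Choice of a point.} For the lower bound, take $\bar F,\iota,\xi$ from Lemma~\ref{section}. Choose $(\theta_0,x_0)\in\Theta_0\times\R^d$ at which the following hold, with $v$ ranging over hidden neurons:
\begin{enumerate}
\item[(i)] $\sum_v\beta_v\,\partial f/\partial b_v\ne0$ for every non-zero $\beta\in\Q^N$;
\item[(ii)] for all rational vectors $q_v$, the $N+C$ functions $z_v-q_v\cdot\xi$ and $f_1,\dots,f_C$ have independent $\theta$-differentials.
\end{enumerate}
Such a point exists, because each of these countably many conditions fails only on a proper analytic subset. For (ii), this is Lemma~\ref{rank} with $\omega_v=d(q_v\cdot\xi)$ at hidden neurons and $\omega_v=0$ at outputs. For (i), take $v$ in the latest layer with $\beta_v\ne0$. Set all weights to zero except those on one path from $v$ to an output. Exactly one term of the sum is then non-zero.

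Fix $x=x_0$ and pass to complex neighbourhoods. Apply Lemma~\ref{level} to $\bar F(\cdot,x_0)$ at $\iota(\theta_0)$, obtaining $Z$. By (F4), the germ $\iota^{-1}(Z)$ has an irreducible component of dimension at least $n-kC$. Let $V$ be the regular part of a small irreducible representative. Then $V$ is connected, $\theta_0$ lies in its closure, and $f=f(\theta_0)$ on $V$.

\textbf{Each hidden neuron gives an equation on $V$.} We claim that for each hidden $v$ there is a rational $q_v$ such that $z_v-q_v\cdot\xi$ is constant on $V$.

Suppose not. Then some $\Q$-valued linear functional on the $\Q$-span of the entries of $u=(\xi,z)$, taken modulo constants on $V$, vanishes on $\xi$ but not on $z$. Its values form a vector $(0,\beta)$ with $\beta\ne0$, to which Lemma~\ref{deform} applies. Consider the resulting curve at a point $P\in V$.

The equations $R=0$ persist along the curve, and the exponentials of $\xi$ are not shifted. So the $\xi$-component of the curve is $\xi(\theta(\tau))$ for some $\theta(\tau)$ with $\theta(0)=P$. The Nash equations of $Z$ also persist. Hence $\iota(\theta(\tau))\in Z$, and
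\begin{equation}\label{one}
f(\theta(\tau))=f(\theta_0).
\end{equation}
On the other hand, $h_v=(e^{2z_v}-1)/(e^{2z_v}+1)$. So the layer equations (\ref{mlp}), and the equations saying that the output layer equals $f(\theta_0)$, are rational relations in $(u,e^u)$ on $V$. They persist with $h_v$ replaced by $\tanh(\tilde z_v(\tau)+\tau\beta_v)$. This says that
\begin{equation}\label{two}
f(\theta(\tau)+\tau\beta)=f(\theta_0),
\end{equation}
where $\tau\beta$ is added to the hidden biases.

Subtracting the derivatives of (\ref{one}) and (\ref{two}) at $\tau=0$ gives $\sum_v\beta_v\,\partial f/\partial b_v=0$ at $P$. Such points are dense in $V$, so the same holds at $\theta_0$. This contradicts (i) and proves the claim.

\textbf{Counting.} By the claim and (ii), $V$ lies in a fibre of a submersion to $\CC^{N+C}$. Therefore
\[
n-kC\le\dim V\le n-N-C,
\]
and $k\ge\lceil N/C\rceil+1$.

\textbf{Absolute loss.} Suppose that an elementary convexification exists. By (F1), each $|F_c|-|F_c-1|$ is continuous in $w$. Hence $F$ is continuous near every point where it lies in $I^C$. Repeat step (1.) of Lemma~\ref{section}, using the last statement of Theorem~\ref{criterion}. We obtain a branch $\bar F$ that is affine in each variable and represents $f(\theta,\cdot)$ for a non-null set of $\theta$.

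The functions $\bar F(w,\cdot)$ span a finite-dimensional space. By analyticity in $\theta$, this space contains $f(\theta,\cdot)$ for every $\theta\in\R^n$. Keeping a single path of weights, we obtain in one output all translates of a non-constant function of $x_1$ with finite limits at $\pm\infty$. A smooth function whose translates span a finite-dimensional space is an exponential polynomial. An exponential polynomial with both limits finite is constant, a contradiction.
\end{proof}

For example, take the sigmoid architecture $784$--$300$--$100$--$10$ of \cite{xiao}, with affine outputs, square loss and labels in $\{0,1\}^{10}$. It has three layers of weights, but its elementary convexification needs exactly $41$ variables.

\section{Consequences for the Landscape}
In \cite{xiao}, convexity in each variable is accompanied by the conjecture that every local minimum is nearly global. Such convexity cannot by itself establish that conjecture.

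Take any smooth graph with one output and an output bias $b$, under the square loss. Use the first unit form, with $W_0=b$. The mechanism merely replaces $b$ by $b+M_1\sum_j(\theta_j-\theta_j')$, where the sum runs over the other parameters. So the new objective is the old one composed with a surjective linear map. It is convex in each variable, yet every original local minimum survives with the same value.

Exactness is also essential to the lower bound. Pass a polynomial curve $\gamma(t)$ through a fine net of $\Theta$, and apply Theorem~\ref{carrier} to $f(\gamma(t),x)$. This gives a graph with only two convex variables that approximates every $f(\theta,\cdot)$ to any prescribed accuracy.

\section{Conclusion}
Every smooth neural graph on a bounded domain can be convexified exactly, without a tree structure or a curvature inequality. For tanh and sigmoid perceptrons, the carrier mechanism uses the fewest variables possible among elementary graphs when there is one output, and under the square loss when the number of outputs divides the widths.

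For other widths, our square-loss bounds differ by at most $L-1$. The exact count for the cross entropy with several outputs remains open. The gains $M_l$ can be doubly exponential in the depth, and we make no claim about training speed.

\end{document}
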